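# Randomness That Survives Robust Aggregation: The Sharp Threshold for Pairwise Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent federated learning algorithms avoid trusting the server by combining two tools: random seeds shared by pairs of workers, and an aggregation rule that withstands the replacement of any $f$ of the $n$ messages. We ask whether the seeds can produce randomness that such a rule delivers intact. Without shared seeds, a random bit survives only $\Theta(\sqrt n)$ replacements chosen after the messages are seen. We prove that pairwise seeds raise this threshold to $\Theta(n^{2/3}/\log^{1/3}n)$. Seeds shared by $k\ge2$ workers raise it to $\Theta((n^k/\log n)^{1/(k+1)})$. A polynomial-time aggregation rule attains the threshold. The matching impossibility holds for every one-round protocol, whatever the length of its seeds and messages. It follows from a transportation inequality that also gives the optimal concentration bound for Lipschitz functions of read-$k$ families.

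## 1 Introduction

Distributed learning uses randomness to perturb updates, sample participants and select the final model. When the server is untrusted, this randomness has to come from the workers. Some workers may be malicious, so the server also has to cope with missing or altered messages. These requirements conflict. A server that may leave out $f$ messages can read all of them first, and then choose among many admissible outcomes.

Allouah, Guerraoui and Stephan (2025) showed that a light form of trust helps to reconcile privacy with robustness. Their algorithm, CafCor, gives every pair of workers a secret seed. The workers derive correlated noise from the seeds, and the server aggregates with a filter whose guarantee holds for all sets of $n-f$ messages at once. The seeds are arranged to cancel. With the noise levels of the main trade-off result, the sum of all $n$ noise vectors has the same variance as a single one.

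This suggests the opposite use of the same two tools:

> *Can pairwise seeds create randomness that survives robust aggregation, so that no $f$ messages control it? For how large an $f$?*

**Threat model.** The adversary reads all messages and then replaces up to $f$ of them. This covers a server that censors selectively. With independent messages, the majority of $n$ random bits withstands $\Theta(\sqrt n)$ replacements, and concentration of measure rules out anything better. With a secret known to all workers, every $f<n/2$ is tolerable. Pairwise seeds could plausibly behave like either extreme: two workers suffice to control a seed, yet $f$ workers control only about an $(f/n)^2$ fraction of all seeds.

### 1.1 Contributions

We answer the question for seeds held by at most $k$ workers, for every fixed $k\ge2$. The answer is governed by

$$\Psi=\Psi_k(n,f):=\frac{f^{k+1}}{n^k}\log\frac nf .$$

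**Algorithm.** We give a one-round protocol, MatchSum, whose output is a unit-variance binomial noise sample. Replacing $f$ messages moves it by $O(\sqrt\Psi)$. Its sign is therefore an almost unbiased coin when $\Psi\ll1$.

**Optimality.** In every one-round protocol, the adversary can force any event of probability at least $e^{-c\Psi}$, and fails with probability at most $e^{-c\Psi}$. The two results match up to constants, including the logarithm.

| Holders per seed | Replacements that a random bit can survive |
|---|---|
| $1$ (classical) | $\Theta(\sqrt n)$ |
| $2$ (as in CafCor) | $\Theta(n^{2/3}/\log^{1/3}n)$ |
| fixed $k\ge2$ | $\Theta((n^k/\log n)^{1/(k+1)})$ |

**Concentration.** Functions of independent seeds, with each seed read at most $k$ times, form a *read-$k$ family*. We show that a Hamming-Lipschitz function of such a family deviates by $t$ with probability $O(e^{-c\Psi_k(n,t)})$. This exponent cannot be improved.

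### 1.2 Related Work

Pairwise seeds underlie secure aggregation (Bonawitz et al., 2017) and correlated-noise privacy (Sabater et al., 2022; Vithana et al., 2024). Those works use the seeds to hide inputs.

Collective coin flipping originates with Ben-Or and Linial (1985). Our adversary is the *strong adaptive* adversary of Goldwasser et al. (2015), who proved a $\widetilde O(\sqrt n)$ limit for one-round protocols without shared secrets. Both adaptivity and the single round matter. A fixed set of $\Omega(n/\log^2n)$ corrupt workers is tolerable without seeds (Ajtai and Linial, 1993). Private channels, broadcast and several rounds allow any minority (Rabin and Ben-Or, 1989). Brice et al. (2026) study coordination games with pairwise dice, in which messages are not replaced.

For read-$k$ families, Finner (1992) bounds expectations of products, and Gavinsky et al. (2015) prove Chernoff bounds for sums. For general Lipschitz functions, the closest result is that of Paulin (2012). It gives the tail bound $\exp(-2t^2/(k\Delta n))$ when each variable reads at most $\Delta$ seeds. With a seed for every pair, $\Delta=n-1$ and this gives no concentration. We are not aware of an earlier $o(n)$ bound on the fluctuations, even for $k=2$.

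We borrow several ideas. Combining coins from overlapping committees appears in interactive agreement (Bracha, 1987; Mizrahi and Wattenhofer, 2026). Discarding a maximal matching of conflicting parties is standard in verifiable secret sharing (Gennaro et al., 2001). Our impossibility proof starts from the sequential coupling of Marton (1986). Steering a product measure through a random fraction of its coordinates is also central to Eldan et al. (2023), and our stopping times follow the atomic decomposition of martingales (Herz, 1974). The scale $n^{2/3}$, with its logarithmic correction, is where sum and scan tests cross in planted submatrix detection (Butucea and Ingster, 2013). That analogy suggested the threshold but is not used in the proofs.

## 2 Problem Statement

There are $n$ workers and a server. Each worker sends one message. Any local datasets are fixed and absorbed into the message functions.

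### 2.1 Shared Randomness

**Definition 2.1 ($k$-seed protocol).** A $k$-seed protocol has finitely many independent seeds $S_e$, each with finitely many values. Seed $e$ is known to a set $h(e)\subseteq[n]$ of at most $k$ *holders*. Worker $i$ sends a message $M_i$ that is an arbitrary function of the seeds it holds. The output is $F(M_1,\dots,M_n)$ for a public deterministic rule $F$, which also accepts the symbol $\bot$ for a missing message.

Private randomness is a seed with one holder. Thus an iteration of CafCor, with fresh noise generated from finite strings, is a $2$-seed protocol. The rule is deterministic because the server is not trusted to toss coins.

We write $P$ for the law of the seeds. For seed vectors $x,y$, let

$$\rho(x,y):=\Big|\bigcup_{e:\,x_e\ne y_e}h(e)\Big|$$

be the number of workers who can tell them apart. This is a pseudometric, and the messages under $x$ and $y$ differ in at most $\rho(x,y)$ places. We write $W(\mu,\nu)$ for the minimum of $\mathbb E\,\rho(X,Y)$ over couplings of $X\sim\mu$ and $Y\sim\nu$.

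### 2.2 Robustness

The adversary is computationally unbounded. It sees all messages and then replaces at most $f$ of them.

**Definition 2.2 (Locked outcome).** A *coin* is a protocol with outputs in $\{-1,+1\}$. An execution is *locked at* an outcome if every replacement of at most $f$ messages gives that outcome. We write $\lambda_+$ and $\lambda_-$ for the probabilities of being locked at $+1$ and $-1$.

The best attack in favour of $-1$ succeeds with probability $1-\lambda_+$. An ideal coin has $\lambda_+=\lambda_-=1/2$.

### 2.3 Conventions

Logarithms are natural. The positive constants $c_k,C_k$ depend only on $k$, and $C$ is absolute. Their values may change between statements. Asymptotic notation treats $k$ as fixed.

## 3 Algorithm: MatchSum

Let $k\ge2$ and $1\le f\le n/40$. Set $b=\lceil4f\log(n/f)\rceil$, and let $m$ be the largest odd integer not exceeding $\frac b8(\frac n{2f})^k$.

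Call holder sets $h(1),\dots,h(m)$ *sparse* if every set of $2f$ workers contains fewer than $b$ of them. Appendix A shows that choosing $k$ random holders per seed gives sparse sets with probability at least $1-(f/n)^f$. We fix such sets once, as part of the public protocol description.

**Algorithm 1: MatchSum**

*Input:* sparse holder sets, and independent uniform seeds $S_1,\dots,S_m\in\{-1,+1\}$.

1. Each worker reports all the seeds it holds. A missing or malformed report is read as all $+1$.
2. The server joins two workers by an edge if they report different values for a common seed.
3. It computes a maximal matching greedily, in a fixed order, and discards all matched workers.
4. It sets $\widehat S_e$ to the value reported by the remaining holders of $e$, or to $0$ if none remains.
5. It returns the noise $\widehat Z=m^{-1/2}\sum_e\widehat S_e$ and the coin $\operatorname{sign}(\widehat Z)$, with $\operatorname{sign}(0)=1$.

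Step 4 is well defined because the matching is maximal. For $k=2$ at the threshold, a worker sends $\widetilde O(n^{1/3})$ bits on average.

## 4 Theoretical Analysis

We first analyze MatchSum, then bound what any protocol can achieve, and finally combine the two.

### 4.1 Robustness Analysis

**Theorem 4.1.** *Let $k\ge2$ and $1\le f\le n/40$. Write $Z=m^{-1/2}\sum_eS_e$. For all seeds and every replacement of at most $f$ messages, MatchSum satisfies*

$$|\widehat Z-Z|\le14\sqrt{2^k\Psi}.$$

*Its coin satisfies*

$$\lambda_\pm\ge\tfrac12-7\sqrt{2^k\Psi}\qquad\text{and}\qquad\lambda_\pm\ge e^{-C_k(1+\Psi)}.$$

The proof is in Appendix A. The adversary can spoil a seed only if each of its holders is corrupted or discarded, and sparsity leaves few such seeds.

### 4.2 Impossibility Analysis

Our main result says that a small change in the law of the seeds can be confined to a few workers.

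**Theorem 4.2.** *Let $k\ge2$, and let $P$ be the law of independent seeds with at most $k$ holders each. For every law $Q$ with $\mathrm{KL}(Q\|P)<\infty$ and every $p\in(0,1/4]$,*

$$W(P,Q)\le C_k\left(pn+\frac{\mathrm{KL}(Q\|P)}{p^k\log(1/p)}\right).$$

The proof is in Appendix B. The bound does not depend on the number of seeds or on their distributions.

To see the difficulty, view pairwise seeds as a matrix. Marton's coupling changes few rows, but each changed row may touch many columns, and every touched column costs one worker. We make the changed rows use nearly the same small set of columns. This set can be reused because the rows generated so far reveal little about it.

**Theorem 4.3.** *Let $k\ge2$ and $0<f\le n/2$. Every $k$-seed protocol has the following properties.*

1. *If $A,A'$ are sets of seed vectors with $\rho(x,y)>f$ for all $x\in A$ and $y\in A'$, then $P(A)P(A')\le e^{-c_k\Psi}$.*
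2. *Suppose the unattacked output lies in a set $T$ with probability $\theta>0$. Then the adversary can force it into $T$ with probability at least $1-e^{-c_k\Psi}/\theta$.*
3. *If the protocol is a coin, then $\lambda_+\lambda_-\le e^{-c_k\Psi}$. This holds even if the adversary can only delete messages.*

The proof is in Appendix C. When $\Psi$ is large, part 2 lets the adversary push noise with Gaussian-size tails by $\Omega(\sqrt\Psi)$ standard deviations, which is the order allowed by Theorem 4.1. This concerns control over the output. It does not contradict CafCor's privacy guarantee, which concerns what the messages reveal.

### 4.3 Randomness–Robustness Trade-off

**Corollary 4.1.** *Fix $k\ge2$. For $1\le f\le n/40$, the supremum of $\min(\lambda_+,\lambda_-)$ over all $k$-seed coins is $e^{-\Theta(1+\Psi)}$. The largest $f$ for which some $k$-seed coin has $\lambda_+,\lambda_-\ge1/3$ is*

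$$\Theta\Big((n^k/\log n)^{1/(k+1)}\Big).$$

Thus no fixed group size withstands a constant fraction of replacements. Moreover, the gain over $\sqrt n$ requires many seeds. By Paulin's bound, $\Delta$ seeds per worker withstand only $O(\sqrt{\Delta n})$ replacements. Reaching the pairwise threshold therefore needs $\Delta=\widetilde\Omega(n^{1/3})$.

**Corollary 4.2.** *Let $k\ge2$, let $M=(M_1,\dots,M_n)$ be the messages of a $k$-seed protocol, and let $g$ be $1$-Lipschitz for the Hamming distance. For $0<t\le n/2$,*

$$\mathbb P\big(|g(M)-\operatorname{med}g(M)|>t\big)\le4e^{-c_k\Psi_k(n,t)}.$$

*Conversely, for each integer $1\le t\le n/40$, there are such $M$ and $g$ for which, for all $a\in\mathbb R$,*

$$\mathbb P\big(|g(M)-a|>t/2\big)\ge e^{-C_k(1+\Psi_k(n,t))}.$$

Sums of bounded read-$k$ variables fluctuate by $O(\sqrt n)$, so general Lipschitz functions can fluctuate polynomially more.

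Theorem 4.3 also applies to random graphs with independent edges. Fix any family of graphs with probability at least $0.01$. With probability $0.99$, the random graph can be brought into the family by editing only edges inside some set of $O(n^{2/3}/\log^{1/3}n)$ vertices.

## 5 Conclusion

Pairwise seeds let a random bit survive polynomially more corruptions than independent randomness does, and we have determined the threshold up to a constant. Three questions remain. When $\Psi\ll1$, we have not determined the smallest achievable bias. Our holder sets are random rather than explicit. Finally, our attack need not be efficient, so the threshold against polynomial-time adversaries may be higher.

## Organization of the Appendix

Appendix A analyzes MatchSum. Appendix B proves the transportation inequality, and Appendix C derives its consequences.

## A Robustness Analysis: Proof of Theorem 4.1

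**Sparse sets exist.** Let $\alpha=2f/n$, and form each $h(e)$ from $k$ independent uniform workers. The number of holder sets inside a fixed set of $2f$ workers is binomial with mean $m\alpha^k\le b/8$. It reaches $b$ with probability at most $(e/8)^b\le e^{-b}\le(f/n)^{4f}$. There are at most $(en/2f)^{2f}\le(n/f)^{3f}$ such sets of workers. Hence sparsity fails with probability at most $(f/n)^f$.

**Parameters.** Since $\alpha^k\le1/400$, we have $m\ge b/(8\alpha^k)-2\ge b/(9\alpha^k)\ge44b$. Also $b\le5f\log(n/f)$. Therefore

$$b^2/m\le9b\alpha^k\le45\cdot2^k\Psi.\tag{1}$$

**Effect of an attack.** Two unaltered reports never conflict, so each matching edge has a corrupted endpoint. Thus at most $2f$ workers are corrupted or discarded. Every seed with a holder outside this set is recovered correctly. By sparsity, fewer than $b$ seeds are left, so

$$\Big|\sum_e\widehat S_e-\sum_eS_e\Big|<2b.$$

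Together with (1), this proves the first claim.

**The coin.** The coin is locked at $+1$ when $\sum_eS_e>2b$, and symmetrically at $-1$. The sum is odd and takes each value with probability at most $m^{-1/2}$. Hence $\lambda_\pm\ge1/2-b/\sqrt m$.

For the last claim, we use a standard binomial estimate (Matoušek and Vondrák, 2008, Proposition 7.3.2). For even $r$ and an integer $0\le t\le r/8$, a sum of $r$ independent uniform signs is at least $2t$ with probability at least $\frac1{15}e^{-16t^2/r}$. Apply it to the first $m-1$ seeds and require $S_m=1$. This gives $\lambda_\pm\ge\frac1{30}e^{-16b^2/(m-1)}$, and (1) concludes the proof. ∎

## B Impossibility Analysis: Proof of Theorem 4.2

### B.1 Preliminaries

In the lemmas below, $P=P_1\otimes\dots\otimes P_N$ is a product law with full support on a finite set. The law $Q$ is on the same set, and $K=\mathrm{KL}(Q\|P)$. We write $\pi_q$ for the law of a subset of $[N]$ containing each index independently with probability $q$. For two vectors $X,Y$, we write $J=\{j:X_j\ne Y_j\}$.

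Densities of a (vector, set) pair, and their $L^2$ norms $\|\cdot\|$, are relative to $P\otimes\pi_q$. If $(V,H)$ has density $Z$, then

$$I(V;H)\le\mathrm{KL}\big(\mathrm{Law}(V,H)\,\|\,P\otimes\pi_q\big)\le\|Z-1\|^2.\tag{2}$$

The *tilts* of $Q$ are $s_j(z)=Q(z\mid y_{<j})/P_j(z)-1$. They depend on the prefix $y_{<j}$ and have mean zero under $P_j$. Define

$$\varphi(s)=(1+s)\log(1+s)-s,\qquad v_j=\mathbb E_{P_j}s_j^2,\qquad\kappa_j=\mathbb E_{P_j}\varphi(s_j).$$

The chain rule gives $K=\mathbb E_Q\sum_j\kappa_j$.

The ratio $\varphi(s)/s^2=\int_0^1\frac{1-t}{1+ts}\,dt$ decreases on $[-1,\infty)$. It equals $1$ at $-1$, equals $1/2$ at $0$, and exceeds $1/3$ at $1$. Consequently, if $u,s\ge-1$, $\lambda\ge1$ and $|u|\le\lambda|s|$, then

$$\varphi(u)\le3\varphi(|u|)\le3\lambda^2\varphi(|s|)\le3\lambda^2\varphi(s).\tag{3}$$

### B.2 Proof Outline

**Hiding the changed coordinates.** The first lemma pads the changes in Marton's coupling with a random set. The padded set is then nearly independent of either endpoint.

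**Lemma B.1.** *Let $q\in(0,1/2]$. There are $X\sim P$, $Y\sim Q$ and $G\sim\pi_q$, with $G$ independent of $X$, such that the following holds. Put $G^+=G\cup J$, and let $(V,H)$ be any of the four pairs in $\{X,Y\}\times\{G,G^+\}$.*

*(a) $\mathbb E|J\setminus G|\le K/(2q)$ and $\mathrm{KL}(\mathrm{Law}(V,H)\|P\otimes\pi_q)\le6K/q$.*

*(b) If $\sum_jv_j\le B$ holds $Q$-almost surely, then $\mathbb E\,2^{|J\setminus G|}\le e^{B/(4q)}$, and the density $Z$ of $(V,H)$ satisfies $\|Z\|^2\le e^{2B/q}$.*

**The cost of one row.** For laws $\mu,\nu$ on the product space, define

$$\operatorname{cost}_q(\mu,\nu):=\min\Big\{\mathbb P(X\ne Y)+\mathbb E|J\setminus\Gamma|+I(\Gamma;Y)\Big\}.$$

The minimum is over triples with $X\sim\mu$, $Y\sim\nu$, and $\Gamma\sim\pi_q$ independent of $X$. It is attained by compactness. Think of $\Gamma$ as a set of columns already paid for. The three terms charge for changing the row, for using other columns, and for revealing $\Gamma$.

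**Lemma B.2.** *The cost is jointly convex in $(\mu,\nu)$. If $q'+q''\le q\le1$, then*

$$\operatorname{cost}_q(\mu,\nu)\le\operatorname{cost}_{q'}(\mu,\mu')+\operatorname{cost}_{q''}(\mu',\nu).$$

The next lemma is the source of the logarithm. A change made with probability $a$ stays hidden even when it carries $\Theta(\log(1/a))$ units of information.

**Lemma B.3.** *Let $a,q\in(0,1/2]$. Suppose the tilts of a law $R$ satisfy $\sum_jv_j\le\frac q4\log(1/a)$ almost surely under $R$. Then*

$$\operatorname{cost}_q\big(P,(1-a)P+aR\big)\le11a.$$

Splitting a general law into such pieces gives the bound for one row.

**Lemma B.4.** *For every $p\in(0,1/4]$,*

$$\operatorname{cost}_p(P,Q)\le C\left(p+\frac K{p^2\log(1/p)}\right).$$

**Reusing the columns.** Each row needs a set whose law is exactly $\pi_p$ given the previously generated rows. The last lemma lets us keep the union of these sets small.

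**Lemma B.5.** *Let $U$ be uniform on $[0,1]$. Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_n$ be $\sigma$-fields with $I:=I(U;\mathcal G_n)<\infty$. Suppose $u_t\in[0,1]$ is $\mathcal G_t$-measurable and $\mathbb P(U\le u_t\mid\mathcal G_t)=p>0$ for every $t$. Then*

$$\mathbb P\big(U\le\max_tu_t\big)\le8p+33I.$$

### B.3 Proof of Theorem 4.2

We discard seed values of probability zero, so that $P$ has full support.

#### B.3.1 Pairwise Seeds

Giving a holder to a seed that has none can only increase $\rho$, so assume that every seed has one. Form an $n\times n$ matrix whose entry $(t,j)$ collects the seeds with least holder $t$ and greatest holder $j$. Its entries are independent. The distance $\rho$ is at most the number of changed rows plus the number of changed columns. In this proof, $X_t,Y_t$ denote rows, and $P_t$ is the law of row $t$.

**Construction.** Draw independent uniform variables $U_1,\dots,U_n\in[0,1]$, one per column. Suppose that the rows $X_{<t},Y_{<t}$ have been constructed.

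Since $Y_{<t}$ takes finitely many values, the conditional law of $U_j$ given $(U_{<j},Y_{<t})$ has a density. Let $u_{t,j}$ be its smallest $p$-quantile, and set

$$\Gamma_t=\{j:U_j\le u_{t,j}\}.$$

Given $(U_{<j},Y_{<t})$, the membership of the earlier indices is determined, and $j\in\Gamma_t$ has probability $p$. Hence $\Gamma_t\sim\pi_p$ conditionally on $Y_{<t}$.

Take a triple attaining $\operatorname{cost}_p(P_t,Q(\cdot\mid Y_{<t}))$. Using fresh randomness, draw $(X_t,Y_t)$ from its conditional law given that its set equals $\Gamma_t$.

**Marginals.** In that triple, the first vector is independent of the set. Thus $X_t\sim P_t$ given $(U,X_{<t},Y_{<t})$, and so $X\sim P$. Given $Y_{<t}$, the triple $(X_t,Y_t,\Gamma_t)$ has exactly the chosen law, and so $Y\sim Q$.

**Cost.** Apply Lemma B.5 to $U_j$ with $\mathcal G_t=\sigma(U_{<j},Y_{<t})$. Since $U_j$ is independent of $U_{<j}$, its information term is at most $I(U_j;Y\mid U_{<j})$. Summing over $j$ gives

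$$\mathbb E\Big|\bigcup_t\Gamma_t\Big|\le8pn+33\,I(U;Y)=8pn+33\sum_tI(\Gamma_t;Y_t\mid Y_{<t}).$$

The equality holds because, given $Y_{<t}$, the set $\Gamma_t$ is a function of $U$, and $Y_t$ depends on $U$ only through $\Gamma_t$.

Let $J_t$ be the set of columns changed in row $t$. Every changed column lies in $\bigcup_t\Gamma_t$ or in some $J_t\setminus\Gamma_t$. Therefore

$$\mathbb E\,\rho(X,Y)\le8pn+33\sum_t\mathbb E\operatorname{cost}_p\big(P_t,Q(\cdot\mid Y_{<t})\big).$$

Lemma B.4 and the chain rule for relative entropy now prove the theorem for $k=2$.

#### B.3.2 Larger Groups

Let $k\ge3$, and assume the theorem for $k-1$. Group the seeds into $n$ blocks by least holder. Apply Lemma B.1 to these blocks with $q=p$, and write $H=G^+$. Then $\mathbb E|H|\le pn+K/(2p)$.

The vectors $X,Y$ agree outside $H$. Condition on $\omega=(H,X_{[n]\setminus H})=(H,Y_{[n]\setminus H})$. Let $\mu_\omega,\nu_\omega$ be the conditional laws of $X_H,Y_H$, and let $P_H$ be the product law of the blocks in $H$. By Lemma B.1(a) and the chain rule,

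$$\mathbb E\,\mathrm{KL}(\mu_\omega\|P_H)\le6K/p,\qquad\mathbb E\,\mathrm{KL}(\nu_\omega\|P_H)\le6K/p.$$

Delete the least holder of every seed in these blocks. Each now has at most $k-1$ holders. Let $W'$ be the resulting transportation distance. Given $\omega$, recouple $X_H$ and $Y_H$ optimally for $W'$. This preserves the laws of $X$ and $Y$. All deleted holders lie in $H$, so the triangle inequality gives

$$\begin{aligned}W(P,Q)&\le\mathbb E|H|+\mathbb E\,W'(\mu_\omega,P_H)+\mathbb E\,W'(P_H,\nu_\omega)\\&\le pn+\frac K{2p}+2C_{k-1}\left(pn+\frac{6K}{p^k\log(1/p)}\right).\end{aligned}$$

Since $p^{k-1}\log(1/p)\le1$, this completes the induction. ∎

### B.4 Proof of Supporting Lemmas

#### B.4.1 Proof of Lemma B.1

Draw $X\sim P$ and independent uniform variables $U_1,\dots,U_N\in[0,1]$. Set $G=\{j:U_j\le q\}$.

At step $j$, let $s$ be the tilt given $Y_{<j}$, with positive and negative parts $s_+,s_-$. If $U_j<s_-(X_j)$, draw $Y_j$ from the law proportional to $s_+P_j$. Otherwise set $Y_j=X_j$. Since $\mathbb E_{P_j}s_+=\mathbb E_{P_j}s_-$, the conditional law of $Y_j$ is $(1+s)P_j$. Hence $Y\sim Q$.

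Let $\mathcal F_j$ record all variables of the first $j$ steps. Then

$$\mathbb P(j\in J\setminus G\mid\mathcal F_{j-1})=\mathbb E_{P_j}(s_--q)_+\le\frac{\mathbb E_{P_j}s_-^2}{4q}\le\min\Big\{\frac{\kappa_j}{2q},\frac{v_j}{4q}\Big\}.$$

Summing gives the bound on $\mathbb E|J\setminus G|$. Moreover, $2^{|(J\setminus G)\cap[j]|}\exp(-\sum_{i\le j}v_i/4q)$ is a supermartingale, which gives the exponential bound in (b).

Now let $\xi_j=(V_j,\mathbf 1[j\in H])$. Given $\mathcal F_{j-1}$, write its probabilities at $(z,1)$ and $(z,0)$ as

$$P_j(z)\big(q+\delta_1(z)\big)\qquad\text{and}\qquad P_j(z)\big(1-q+\delta_0(z)\big).$$

We claim that $|\delta_0|,|\delta_1|\le|s|$. Both vanish for the pair $(X_j,\mathbf 1[j\in G])$, and $\xi_j$ differs from that pair only when $j\in J$. If $s(z)<0$, this event moves mass at most $P_j(z)|s(z)|$ out of or between the two points $(z,0),(z,1)$, and brings none from elsewhere. If $s(z)\ge0$, it removes none and brings at most $P_j(z)s(z)$. This proves the claim.

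By (3), the conditional relative entropy of $\xi_j$ from $P_j\otimes\mathrm{Ber}(q)$ is

$$\mathbb E_{P_j}\Big[q\,\varphi\Big(\frac{\delta_1}q\Big)+(1-q)\,\varphi\Big(\frac{\delta_0}{1-q}\Big)\Big]\le\frac{6\kappa_j}q.$$

The chain rule and convexity complete (a).

For (b), let $\Lambda_j$ be the conditional density of $\xi_j$ given $\mathcal F_{j-1}$, evaluated at $\xi_j$. Put $\Lambda=\prod_j\Lambda_j$. The claim gives $\mathbb E[\Lambda_j\mid\mathcal F_{j-1}]\le1+2v_j/q$, so the same supermartingale argument yields $\mathbb E\Lambda\le e^{2B/q}$.

Successive conditioning shows that $\mathbb E[\Lambda^{-1}\mathbf 1[\xi=w]]\le(P\otimes\pi_q)(w)$ for every $w$. Hence $\mathbb E[\Lambda^{-1}\mid\xi]\le1/Z(\xi)$, and Jensen's inequality gives $Z(\xi)\le\mathbb E[\Lambda\mid\xi]$. Finally, $\|Z\|^2=\mathbb E\,Z(\xi)\le\mathbb E\Lambda$. ∎

#### B.4.2 Proof of Lemma B.2

For convexity, mix optimal triples according to a label $\omega$. The set $\Gamma$ is independent of $(X,\omega)$, so the mixture is admissible. Also $I(\Gamma;Y)\le I(\Gamma;Y,\omega)=I(\Gamma;Y\mid\omega)$, and the other two terms are linear.

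For the second claim, draw $X\sim\mu$, $\Gamma'\sim\pi_{q'}$ and $\Gamma''\sim\pi_{q''}$ independently. Generate $Y'$ from $(X,\Gamma')$ using the first optimal triple. Then generate $Y$ from $(Y',\Gamma'')$ using the second, which is valid because $Y'$ is independent of $\Gamma''$. Add independent elements to $\Gamma'\cup\Gamma''$ to obtain $\Gamma\sim\pi_q$. The first two terms of the cost are subadditive. By data processing,

$$I(\Gamma;Y)\le I(\Gamma'';Y)+I(\Gamma';Y\mid\Gamma'')\le I(\Gamma'';Y)+I(\Gamma';Y').\qquad∎$$

#### B.4.3 Proof of Lemma B.3

Apply Lemma B.1 to $R$. All four densities have squared norm at most $a^{-1/2}$, and $\mathbb E\,2^{|J\setminus G|}\le a^{-1/16}$.

Let $Z$ be the density of $(X,G^+)$, and let $\mathcal E$ be the event $Z(X,G^+)>1/(2a)$. By Markov's inequality, $\mathbb P(\mathcal E)\le2a\|Z\|^2\le2\sqrt a$. Set $H=G$ on $\mathcal E$, and $H=G^+$ otherwise.

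Let $Z_X,Z_Y$ be the densities of $(X,H)$ and $(Y,H)$. Since $(X,G)$ has density $1$,

$$Z_X\le\frac1{2a}+1\le\frac1a.$$

Each of $Z_X,Z_Y$ is at most the sum of two of the four densities. Hence $\|Z_X\|^2,\|Z_Y\|^2\le4a^{-1/2}$.

Define $(X^*,Y^*,\Gamma)$ as a mixture:

- With probability $a$, use $(X,Y,H)$.
- Otherwise, draw $(X^*,\Gamma)$ with density $(1-aZ_X)/(1-a)$ and set $Y^*=X^*$.

The pair $(X^*,\Gamma)$ has density $1$, as required. The law of $X^*$ is $P$ overall and in the first branch, so it is also $P$ in the second. Therefore $Y^*\sim(1-a)P+aR$.

It remains to bound the three terms of the cost. The first is at most $a$. By Cauchy–Schwarz and $t^2\le2\cdot2^t$, the second is at most

$$a\,\mathbb E\big[|J\setminus G|\,\mathbf 1_{\mathcal E}\big]\le a\sqrt{2a^{-1/16}\cdot2\sqrt a}\le2a.$$

The pair $(Y^*,\Gamma)$ has density $1+a(Z_Y-Z_X)$. By (2) and the nonnegativity of densities, the third term is at most $a^2(\|Z_X\|^2+\|Z_Y\|^2)\le8a$. ∎

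#### B.4.4 Proof of Lemma B.4

**Removing large tilts.** Let $\eta=p/40$, and define

$$\hat s_j=s_j\mathbf 1[|s_j|\le\eta],\qquad\tilde s_j=\hat s_j-\mathbb E_{P_j}\hat s_j.$$

Then $|\tilde s_j|\le p/20$ and $\mathbb E_{P_j}\tilde s_j^2\le3\kappa_j$. Convexity of $\varphi$ gives $\varphi(s)\ge\eta|s|/3$ for $|s|>\eta$. So the total variation distance between $(1+s_j)P_j$ and $(1+\tilde s_j)P_j$ is at most

$$\mathbb E_{P_j}\big[|s_j|\mathbf 1[|s_j|>\eta]\big]\le120\kappa_j/p.$$

Generate $Y\sim Q$ and $\widetilde Y$ coordinate by coordinate, coupling these two laws maximally given the past. Let $\widetilde Q$ be the law of $\widetilde Y$. Then $\operatorname{cost}_0(\widetilde Q,Q)\le240K/p$.

The tilts of $\widetilde Q$ are conditional averages of the $\tilde s_j$. They are bounded by $p/20$, and by Jensen's inequality their expected total variance is at most $3K$. By Lemma B.2, it now suffices to prove

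$$\operatorname{cost}_p(P,Q)\le C\left(p+\frac v{p^2\log(1/p)}\right),\qquad v:=\mathbb E_Q\sum_jv_j,\tag{4}$$

for laws $Q$ whose tilts are bounded by $p/20$. We assume this from now on.

**Stages.** Define

$$a_\tau=4^\tau p,\qquad q_\tau=2^{-\tau-1}p,\qquad\ell_\tau=\log(1/a_\tau),\qquad B_\tau=a_\tau^2q_\tau\ell_\tau/36.$$

Let $r\ge0$ be the last index with $a_r\le1/4$. For $0\le\tau\le r$ we have $\ell_\tau\ge\log4$. In this range, $B_\tau$ is therefore increasing and $\ell_0\le(\tau+1)\ell_\tau$. Also $B_\tau\le a_\tau^2/36$.

Let $L_j=\prod_{i\le j}(1+s_i(y_i))$, which is a $P$-martingale, and let $V_j=\sum_{i\le j}v_i$. For $0\le\tau\le r$, let $T_\tau$ be the first $j\ge0$ at which

$$j=N,\qquad\text{or}\qquad V_{j+1}>B_\tau,\qquad\text{or}\qquad|L_j-1|>a_\tau/10.$$

Since $V_{j+1}$ depends only on $y_{\le j}$, these are stopping times, and they are nondecreasing in $\tau$. By their definition and the bound on the tilts,

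$$V_{T_\tau}\le B_\tau,\qquad|L_j-1|\le a_\tau/6\quad\text{for all }j\le T_\tau.\tag{5}$$

Set $T_{-1}=0$ and $T_{r+1}=N$. Let $Q^\tau$ follow $Q$ for the first $T_\tau$ coordinates and $P$ afterwards. Its density is $L_{T_\tau}$, with $Q^{-1}=P$ and $Q^{r+1}=Q$. Since $\sum_\tau q_\tau\le p$, Lemma B.2 gives

$$\operatorname{cost}_p(P,Q)\le\sum_{\tau=0}^{r+1}\operatorname{cost}_{q_\tau}(Q^{\tau-1},Q^\tau).\tag{6}$$

**Cost of a stage.** The laws $Q^{\tau-1}$ and $Q^\tau$ agree on the prefix of length $T_{\tau-1}$. By convexity, we may condition on this prefix and leave it unchanged. If its length $t$ equals $N$, the cost is zero. Otherwise the remaining coordinates have the product law $P'=\bigotimes_{j>t}P_j$ under $Q^{\tau-1}$.

Let $\tau\le r$. Under $Q^\tau$, the remaining coordinates have density $L'_N$ relative to $P'$, where $L'_j=L_{\min(j,T_\tau)}/L_t$ for $j\ge t$. By (5), $|L'_j-1|\le a_\tau/2$. Their law is thus $(1-a_\tau)P'+a_\tau R$, where $R$ has the positive density $1+(L'_N-1)/a_\tau$. The tilts of $R$ are

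$$\frac{L'_{j-1}}{a_\tau+L'_{j-1}-1}\;s_j\,\mathbf 1[j\le T_\tau],$$

and the fraction is at most $3/a_\tau$. By (5), their variances sum to at most $9B_\tau/a_\tau^2=q_\tau\ell_\tau/4$. Lemma B.3 yields

$$\operatorname{cost}_{q_\tau}(Q^{\tau-1},Q^\tau)\le11a_\tau\,Q(T_{\tau-1}<N).\tag{7}$$

For the last stage, apply Lemma B.1(a) conditionally, with $\Gamma=G$, and use (2). The expected conditional relative entropy is at most $v$, because $\kappa_j\le v_j$. Since $a_{r+1}>1/4$ and $q_{r+1}\ge p^{3/2}/2$,

$$\operatorname{cost}_{q_{r+1}}(Q^r,Q)\le Q(T_r<N)+\frac{7v}{q_{r+1}}\le4a_{r+1}Q(T_r<N)+\frac{14v}{p^{3/2}}.\tag{8}$$

**Later stages are rarely needed.** Let $0\le\tau\le r$. Up to time $T_\tau$ we have $L_j\le2$. Orthogonality of martingale increments then gives

$$\mathbb E_Q(L_{T_\tau}-1)^2\le2\,\mathbb E_P(L_{T_\tau}-1)^2=2\,\mathbb E_P\sum_{j\le T_\tau}L_{j-1}^2v_j\le4v.$$

If $T_\tau<N$, then $V_N>B_\tau$ or $|L_{T_\tau}-1|>a_\tau/10$. By Markov's inequality,

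$$Q(T_\tau<N)\le\frac v{B_\tau}+\frac{400v}{a_\tau^2}\le\frac{13v}{B_\tau}.$$

It follows that

$$a_{\tau+1}\,Q(T_\tau<N)\le\frac{Cv}{2^\tau p^2\ell_\tau}\le\frac{\tau+1}{2^\tau}\cdot\frac{Cv}{p^2\log(1/p)}.$$

Insert this into (6)–(8). Stage $0$ costs at most $11p$, the series $\sum_\tau(\tau+1)2^{-\tau}$ converges, and $p^{-3/2}\le1/(p^2\log(1/p))$. This proves (4). ∎

#### B.4.5 Proof of Lemma B.5

Let $A\subseteq[0,1]$ be a random interval determined by $\mathcal G_n$, with length $|A|$. The variational formula for relative entropy, with the test function $\lambda\mathbf 1[U\in A]$ and the inequality $\log x\le x-1$, gives

$$\lambda\,\mathbb P(U\in A)\le I+(e^\lambda-1)\,\mathbb E|A|\qquad\text{for all }\lambda\in\mathbb R.\tag{9}$$

Put $u^*=\max_tu_t$ and $w_i=2^{i+2}p$ for $i\ge0$. Let $A$ be the union of the intervals $(w_i/2,w_i]$ over all $i$ with $w_i\le u^*$. Then $u^*\le4p+2|A|$.

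Splitting according to the first $t$ with $u_t\ge w_i$ gives

$$\mathbb P(U\le w_i\le u^*)\le p\,\mathbb P(w_i\le u^*)\le\frac{w_i}4\,\mathbb P(w_i\le u^*).$$

Summing over $i$, we get $\mathbb P(U\in A)\le\frac12\mathbb E|A|$. Now (9) with $\lambda=-1$ gives $(\frac12-\frac1e)\mathbb E|A|\le I$. Hence $\mathbb E|A|\le8I$ and $\mathbb Eu^*\le4p+16I$.

Finally, apply (9) to $[0,u^*]$ with $\lambda=1$:

$$\mathbb P(U\le u^*)\le I+2\,\mathbb Eu^*\le8p+33I.\qquad∎$$

## C Trade-off: Proof of Theorem 4.3 and the Corollaries

**Proof of Theorem 4.3.** For part 1, assume that both sets have positive probability, and let $C_k\ge1$ be the constant of Theorem 4.2. The law $P(\cdot\mid A)$ has relative entropy $\log(1/P(A))$ from $P$, and similarly for $A'$. The triangle inequality gives

$$f\le W\big(P(\cdot\mid A),P(\cdot\mid A')\big)\le2C_kpn+\frac{C_k}{p^k\log(1/p)}\log\frac1{P(A)P(A')}.$$

Choosing $p=f/(4C_kn)$ yields

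$$\log\frac1{P(A)P(A')}\ge\frac f{2C_k}\,p^k\log(1/p)\ge c_k\Psi.$$

For part 2, let $A$ be the set of seed vectors whose output lies in $T$. Let $A'$ be the set of those at distance more than $f$ from $A$. Outside $A'$, at most $f$ replacements turn the messages into those of a point of $A$. By part 1, $P(A')\le e^{-c_k\Psi}/\theta$.

For part 3, let $A_\pm$ be the set of seed vectors for which every deletion of at most $f$ messages gives $\pm1$. Suppose $x\in A_+$, $y\in A_-$ and $\rho(x,y)\le f$. Deleting the messages on which they differ gives $F$ the same input in both executions, a contradiction. So part 1 applies, and $\lambda_\pm\le P(A_\pm)$. ∎

**Proof of Corollary 4.1.** Every coin has $\min(\lambda_+,\lambda_-)\le\min\{1/2,e^{-c_k\Psi/2}\}$ by Theorem 4.3. Theorem 4.1 gives the matching lower bound.

For $f=\lfloor\gamma(n^k/\log n)^{1/(k+1)}\rfloor$ with $\gamma>0$ fixed, $\Psi$ tends to $\gamma^{k+1}/(k+1)$ as $n\to\infty$. If $\gamma$ is small enough, MatchSum has $\lambda_\pm\ge1/3$ for large $n$. If $\gamma$ is large enough, every coin has $\lambda_+\lambda_-<1/9$ for large $n$. Since $\lambda_\pm$ can only decrease as $f$ grows, the threshold follows. ∎

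**Proof of Corollary 4.2.** Apply Theorem 4.3(1) with $f=t$ to the events $\{g\le\operatorname{med}g\}$ and $\{g>\operatorname{med}g+t\}$. The upper tail has probability at most $2e^{-c_k\Psi_k(n,t)}$, and the lower tail is symmetric.

For the converse, run MatchSum with $f=t$. Let $g$ be the Hamming distance to the set of message vectors whose coin is $-1$. Then $g(M)=0$ with probability $1/2$, and $g(M)>t$ with probability $\lambda_+\ge e^{-C_k(1+\Psi)}$. For any $a$, one of these two events implies $|g(M)-a|>t/2$. ∎
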